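\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.8cm,right=1.8cm,top=2cm]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{Rule}{Rule}
\theoremstyle{definition}
\newtheorem{rema}{Remark}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathcal N}
\newcommand{\ud}{u^\dagger}
\newcommand{\yd}{y^\dagger}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Hold-out rule and Bakushinskii's veto]{A hold-out heuristic rule for iteratively regularized stochastic gradient descent, and a sharp Bakushinskii veto for linear systems with independent symmetric noise}
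\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} By Bakushinskii's veto, no method that ignores the noise level converges for every noise. Heuristic stopping rules are therefore usually analyzed under a condition that ties the noise to the operator or to the iterates. We show that for a finite system of equations in Hilbert spaces, redundancy of the system can replace such conditions. We assume that the errors in different equations are independent and symmetric, with unknown laws, and that a ball containing the solution is known. For every bounded linear system, the smallest asymptotic failure probability of a noise-level-free method is then exactly $2^{1-d}$. Here $d$ is the least number of equations on which the attainable data supported there form a non-closed space. For Gaussian errors with unknown covariances, this probability is one if $d=1$ and zero otherwise. For nonlinear systems we propose a hold-out rule for iteratively regularized stochastic gradient descent (IRSGD) with adaptive step size and damping. Suppose that the tangential cone condition holds, the derivative is compact, and any $m$ equations can be deleted without enlarging its kernel. Then the method has the optimal failure bound $2^{-m}$, and it converges in mean square for Gaussian errors. Under stable redundancy it is order optimal for H\"older source conditions of index at most $1/2$.
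\end{quote}

\section{Introduction}

We consider a system of ill-posed equations
\begin{equation}\label{sys}
F_i(u)=\yd_i,\qquad i\in I:=\{0,1,\dots,P-1\},
\end{equation}
where $F_i:\mathfrak D(F_i)\subset U\to Y_i$ and $U,Y_i$ are real separable Hilbert spaces. With $Y=Y_0\times\dots\times Y_{P-1}$ and $F=(F_i)_{i\in I}$, the system reads $F(u)=\yd$. The available data are
\[
y_i^\delta=\yd_i+\xi_i,\qquad i\in I,
\]
and no bound for the noise $\xi=(\xi_i)\in Y$ is given.

The nonlinear Landweber method \cite{HNS} and its damped version \cite{Scherzer} use all equations in each step. Bajpai, Mittal and Giri \cite{BMG} introduced the \emph{iteratively regularized stochastic gradient descent} (IRSGD)
\begin{equation}\label{irsgd}
u_{k+1}=u_k-\omega_kF_{i_k}'(u_k)^*\big(F_{i_k}(u_k)-y^\delta_{i_k}\big)-\lambda_k(u_k-u_0),
\end{equation}
which uses one randomly drawn equation at a time. Following Hanke and Raus \cite{HR}, they stop it at a minimizer of $(k+a)\|F(u_k)-y^\delta\|^2$. Bakushinskii \cite{Bak} showed that no rule of this kind converges for all noise. The analysis in \cite{BMG} therefore postulates the \emph{noise condition}
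\begin{equation}\label{floor}
\|F(u_k)-y^\delta\|\ge\varkappa\|\xi\|\qquad\text{for all iterates }u_k .
\end{equation}
Conditions of this type also underlie \cite{Jin16,Real} and the recent works \cite{BG,SBG}. It is pointed out in \cite{BMG} that the evidence for \eqref{floor} is only numerical. The condition can also fail. For the linear Landweber method with an operator of dense range, the residual tends to zero for all data.

There are several other ways around the veto. Muckenhoupt-type conditions \cite{KN,KR} require the noise to be rough relative to the operator. According to \cite{HSKR}, they can fail for severely ill-posed problems and rest heavily on linear spectral theory. Statistical results for linear problems use a specific structure, such as white noise or a prior on the solution \cite{BR,Becker,Jahn}. Closest to the present work are the approaches based on several measurements. Harrach, Jahn and Potthast \cite{HJP} treat an unknown noise law, using identically distributed measurements of one linear equation whose number tends to infinity. Bauer \cite{Bauer} estimates the propagated noise in the balancing principle from the difference of two reconstructions.

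We ask whether the structure of \eqref{sys} is already enough. The number $P$ is fixed, no equation needs to be measured twice, and the errors $\xi_i$ are only assumed to be independent and symmetric. This holds for the noise in the linear experiment of \cite{BMG}. Each $\xi_i$ may have its own unknown law, and it may look exactly like attainable data for the $i$-th equation.

The answer is governed by one integer. For a bounded linear system $A=(A_i)_{i\in I}$ and $S\subset I$, put
\begin{equation}\label{dist}
U_S=\{h\in U:\ A_ih=0\text{ for all }i\notin S\},\qquad
d=\min\{\#S:\ A(U_S)\text{ is not closed}\}.
\end{equation}
Thus $A(U_S)$ consists of the attainable data supported in $S$, and $d$ is an analogue of the minimum distance of a linear code. We set $d=\infty$ if there is no such $S$, which happens exactly when $A$ has closed range. A single ill-posed equation has $d=1$.

Our results are the following. They assume independent symmetric errors and, in the first two items, a known bound $\rho\ge\|\ud-u_0\|$ for the solution $\ud$.
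\begin{itemize}
\item For every bounded linear system, the least asymptotic failure probability among all noise-level-free methods, randomized or not, equals $2^{1-d}$. For Gaussian errors with unknown covariances it equals $1$ if $d=1$ and $0$ if $d\ge2$ (Theorem~\ref{thm:exact}). So the veto holds in full precisely when $d=1$.

\item For nonlinear systems we combine \eqref{irsgd}, with adaptively computed $\omega_k$ and $\lambda_k$, with a hold-out rule. We assume the tangential cone condition, compactness of $F'(\ud)$, and that any $m$ equations are redundant. Then the method converges outside an event of probability $2^{-m}$, and in mean square for Gaussian errors (Theorem~\ref{thm:conv}). No condition like \eqref{floor} is needed. If the redundancy is stable, the rate is of optimal order for source conditions of index $\mu\le1/2$ (Theorem~\ref{thm:rate}).

\item Condition \eqref{floor} itself holds with probability at least $1-2^{-m}$ on every set that contains $\ud$ and on which any $m$ equations are stably redundant (Proposition~\ref{prop:floor}).

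\item For linear systems on convex symmetric sets, the residual may replace the noise level in conditional stability estimates. This is valid with probability $1-2^{-m}$, provided that one uses the stability of the system with $m$ equations deleted (Theorem~\ref{thm:apost}). In this sense each halving of the risk costs one equation.
\end{itemize}
To the best of our knowledge, the veto has not previously been quantified in terms of the redundancy of a system.

Several tools are borrowed. Holding out data is the idea of cross-validation \cite{Stone}. Confidence statements based on sign symmetry are known in finite-dimensional statistics \cite{Hartigan,CCW}, where $2^{1-P}$ is the familiar probability that $P$ continuous symmetric observations lie on one side of their centre. Our choice of $\omega_k,\lambda_k$ is Haugazeau's projection step \cite{Haug,BC}, applied to the half-spaces given by the tangential cone condition \cite{LS}. Skipping small residuals is the loping strategy of \cite{HLS}, and the verification set is taken from \cite{GJ,Jin26}. These regularization methods \cite{LS,HLS,GJ,Jin26} use known noise levels.

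\medskip
\textbf{Outline.} Section~\ref{sec:method} states the assumptions, the algorithm and the rule, and proves their basic properties. Section~\ref{sec:conv} contains the convergence results for nonlinear systems and the sharp results for linear systems. Section~\ref{sec:ex} discusses examples, and Section~\ref{sec:concl} concludes.

\section{IRSGD with held-out equations in Hilbert spaces}\label{sec:method}

The Hilbert norm of $Y$ is denoted by $\|\cdot\|$. For $z\in Y$ and $T\subset I$ we also write
\[
|z|_T=\max_{i\in T}\|z_i\|,\qquad |z|=|z|_I,\qquad\text{so that}\qquad |z|\le\|z\|\le\sqrt P\,|z| .
\]
Further, $S^c=I\setminus S$, and $sz=(s_iz_i)_{i\in I}$ for $s\in\mathbb R^P$. A \emph{sign vector} is an element of $\{-1,1\}^P$. The closed ball of radius $\rho>0$ around $u_0$ is $B=B_\rho(u_0)$, and $\NN(A)$ is the kernel of $A$.

\subsection{Assumptions}

The first assumption is the standard one for gradient methods \cite{HNS,BMG}.

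\begin{assum}\label{A:op}
The system \eqref{sys} has a solution in $B$. Each $F_i$ is continuously Fr\'echet differentiable near $B$, and there are $L>0$ and $\eta\in[0,1)$ such that, for all $u,\bar u\in B$,
\begin{equation}\label{tcc}
\|F_i'(u)\|\le L,\qquad
\|F_i(\bar u)-F_i(u)-F_i'(u)(\bar u-u)\|\le\eta\|F_i(\bar u)-F_i(u)\| .
\end{equation}
\end{assum}

If $\hat u\in B$ is any solution, then by \eqref{tcc} the solution set in $B$ is $(\hat u+\NN(F'(\hat u)))\cap B$. Let $\ud$ be its element closest to $u_0$, and put $A_i=F_i'(\ud)$ and $A=F'(\ud)$. Then $\ud-u_0\perp\NN(A)$, and
\begin{equation}\label{equiv}
(1-\eta)\|F_i(u)-\yd_i\|\le\|A_i(u-\ud)\|\le(1+\eta)\|F_i(u)-\yd_i\|,\qquad u\in B .
\end{equation}

\begin{assum}[Noise]\label{A:noise}
The $\xi_i$ are independent $Y_i$-valued random variables, and $-\xi_i$ has the same law as $\xi_i$.
\end{assum}

We call the noise \emph{Gaussian} if, in addition, each $\xi_i$ is a centred Gaussian variable. Its covariance is unknown and may be degenerate.

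\begin{assum}[Redundancy]\label{A:red}
The operator $A$ is compact. For a given integer $1\le m\le P-1$, one has $\bigcap_{i\notin S}\NN(A_i)=\NN(A)$ whenever $\#S=m$.
\end{assum}

This assumption involves neither the noise nor the iterates. It only asks that deleting $m$ equations creates no new solutions of the linearized system. The remaining system may be far more ill-posed than the full one.

We now describe the method. Fix $\tau>(1+\eta)/(1-\eta)$ and a depth $N\in\mathbb N$, and set
\[
c=1-\eta-\frac{1+\eta}{\tau}>0,\qquad t_j=2^{-j}L\rho\quad(0\le j\le N).
\]
Given $u_k$ and $i_k$, let $r_k=F_{i_k}(u_k)-y_{i_k}^\delta$ and $g_k=F_{i_k}'(u_k)^*r_k$, and define
\[
H_k=\{z:\langle g_k,u_k-z\rangle\ge c\|r_k\|^2\},\qquad
W_k=\{z:\langle u_0-u_k,z-u_k\rangle\le0\}.
\]
An \emph{update} takes for $u_{k+1}$ the projection of $u_0$ onto $H_k\cap W_k$. By the Lagrange conditions,
\[
u_0-u_{k+1}=\omega_kg_k+(1-\lambda_k)(u_0-u_k)\qquad\text{with }\omega_k\ge0,\ \lambda_k\le1 .
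\]
An update is thus a step of the form \eqref{irsgd}. In contrast to \cite{BMG}, the parameters are not confined to prescribed intervals. They are computed from a quadratic problem in two variables.

For each $S\subset I$ with $\#S=m$ we run Algorithm~\ref{alg}, which never reads the data $y_i^\delta$ with $i\in S$. All indices are drawn independently of each other and of the noise.

\begin{algorithm}
\caption{IRSGD with the equations in $S$ held out}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Given:} $F_i,y_i^\delta$ for $i\in S^c$, and $u_0,\rho,L,\eta,\tau,N$.
\STATE \textbf{Initialize:} $k=0$ and $w_0^S=u_0$.
\FOR{the levels $j=1,\dots,N$}
\STATE Set $V=S^c$.
\WHILE{$V\neq\emptyset$}
\STATE Draw $i_k$ uniformly from $S^c$.
\IF{$\|r_k\|\le\tau t_j$}
\STATE Set $u_{k+1}=u_k$ and $V\gets V\setminus\{i_k\}$.
\ELSIF{$H_k\cap W_k\cap B=\emptyset$}
\STATE Stop and return $J_S=j-1$ and $w_0^S,\dots,w_{j-1}^S$.
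\ELSE
\STATE Compute $u_{k+1}$ by an update and reset $V=S^c$.
\ENDIF
\STATE Set $k\gets k+1$.
\ENDWHILE
\STATE Store $w_j^S=u_k$.
\ENDFOR
\RETURN $J_S=N$ and $w_0^S,\dots,w_N^S$.
\end{algorithmic}
\end{algorithm}

Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(t)\ge t$ and $\psi(t)\to0$ as $t\to0$. Examples are $\psi(t)=t$ and $\psi(t)=t+\sqrt t$.

\begin{Rule}[Hold-out]\label{rule}
Let $v^S=w^S_{J_S}$ be the last stored iterate of the run $S$, and put
\[
\hat\delta=\max_{\#S=m}|F(v^S)-y^\delta|_S .
\]
Let $j_*$ be the largest $j\le\max_SJ_S$ such that $j=0$ or $t_j\ge\psi(\hat\delta)$. Among the points $w_{j_*}^S$ with $J_S\ge j_*$, let $u_*$ be the one closest to $u_0$. Ties are broken in a fixed order.
\end{Rule}

\begin{rema}
The depth $N$ is a computing budget. It is not coupled to the noise level, and our error bounds only improve as $N$ grows. The number of runs is $\binom Pm$, which equals $P$ for $m=1$ and for $m=P-1$. If $P$ is large, one can first merge the equations into a few blocks. Merging preserves Assumptions~\ref{A:op} and~\ref{A:noise}, with a larger $L$, and Assumption~\ref{A:red} is then required for the blocks.
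\end{rema}

\subsection{Analysis for Rule \ref{rule}}

We abbreviate
\[
\sigma=\max\{|\xi|,t_N\}.
\]
The estimates in the first lemma hold for every value of the noise and along every sample path.

\begin{lemma}\label{lem:run}
Let Assumption~\ref{A:op} hold. Algorithm~\ref{alg} stays in $B$, makes at most $4^j/(c\tau)^2$ updates in the levels $1,\dots,j$, and terminates almost surely. Moreover:
\begin{itemize}
\item[(i)] $|F(w_j^S)-\yd|_{S^c}\le\tau t_j+|\xi|$ for $0\le j\le J_S$.
\item[(ii)] Let $j\le N$. If $j=0$ or $|\xi|_{S^c}\le t_j$, then $J_S\ge j$ and $\|w_j^S-u_0\|\le\|\ud-u_0\|$.
\item[(iii)] $|F(v^S)-\yd|_{S^c}\le(2\tau+1)\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
An update is made only if $H_k\cap W_k$ meets $B$, so $u_{k+1}\in B$. Consider an update at a level not exceeding $j$. From $u_{k+1}\in H_k$ and $\|g_k\|\le L\|r_k\|$ we get $\|u_{k+1}-u_k\|\ge c\|r_k\|/L\ge c\tau2^{-j}\rho$. Since $u_{k+1}\in W_k$,
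\[
\|u_{k+1}-u_0\|^2\ge\|u_k-u_0\|^2+\|u_{k+1}-u_k\|^2\ge\|u_k-u_0\|^2+(c\tau)^24^{-j}\rho^2 .
\]
This bounds the number of updates. An infinite sequence of draws almost surely contains every index of $S^c$ infinitely often, so the run terminates almost surely.

(i) For $j\ge1$, all equations in $S^c$ have passed the residual test at the point $w_j^S$. For $j=0$, we have $|F(u_0)-\yd|\le L\rho=t_0$.

(ii) Let $j\ge1$. We show by induction on $k$ that, throughout the levels $1,\dots,j$,
\[
\ud\in W_k\qquad\text{and}\qquad\|u_k-u_0\|\le\|\ud-u_0\| .
\]
This holds for $k=0$, and a passed test changes nothing. If the test fails, then $\|r_k\|>\tau t_j\ge\tau\|\xi_{i_k}\|$. Since $F_{i_k}(u_k)-\yd_{i_k}=r_k+\xi_{i_k}$, condition \eqref{tcc} yields
\[
\langle g_k,u_k-\ud\rangle\ge\langle r_k,r_k+\xi_{i_k}\rangle-\eta\|r_k\|\,\|r_k+\xi_{i_k}\|\ge c\|r_k\|^2 .
\]
Hence $\ud\in H_k\cap W_k\cap B$, and the run does not stop. As $u_{k+1}$ is the projection of $u_0$ onto a closed convex set containing $\ud$, both assertions hold for $k+1$.

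(iii) If $J_S<N$, then (ii) gives $t_{J_S+1}<|\xi|$. So $t_{J_S}\le2\sigma$ in all cases, and (i) applies.
\end{proof}

The point $v^S$ may be heavily overfitted. However, it does not depend on the errors in the held-out equations, and this is all that the next lemma uses.

\begin{lemma}\label{lem:hold}
Let Assumptions~\ref{A:op} and~\ref{A:noise} hold. Then
\begin{equation}\label{hold1}
\PP\big(\|\xi_i\|>\hat\delta\text{ for at least $m$ indices }i\big)\le2^{-m}.
\end{equation}
If the noise is Gaussian, then also
\begin{equation}\label{hold2}
\PP\big(\hat\delta<\kappa|\xi|\big)\le P\kappa\qquad\text{for }0<\kappa\le\tfrac14 .
\end{equation}
\end{lemma}

\begin{proof}
We condition on the sequences of sampled indices. The noise has the law of $\epsilon\zeta$, where $\zeta$ is a copy of $\xi$ and $\epsilon$ is an independent uniform sign vector. Fix $\zeta$, and let $S$ consist of $m$ indices with the largest norms $\|\zeta_i\|$. Fix also $\epsilon_i$ for $i\notin S$. Then $z=F(v^S)-\yd$ is fixed. The event in \eqref{hold1} implies
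\[
\|z_i-\epsilon_i\zeta_i\|\le\hat\delta<\|\zeta_i\|\qquad\text{for all }i\in S .
\]
By the triangle inequality, $\|z_i-\epsilon_i\zeta_i\|<\|\zeta_i\|$ cannot hold for both values of $\epsilon_i$. So at most one of the $2^m$ remaining sign choices belongs to the event.

For \eqref{hold2}, fix $i$ and a set $S\ni i$, and condition on all errors except $\xi_i$. Again $z_i=F_i(v^S)-\yd_i$ is fixed. If $\hat\delta<\kappa\|\xi_i\|$, then $\|\xi_i-z_i\|<\kappa\|\xi_i\|$. This forces $z_i\neq0$ and $\|\xi_i-z_i\|<\kappa'\|z_i\|$ with $\kappa'=\kappa/(1-\kappa)$. The centred normal variable $\langle\xi_i,z_i\rangle/\|z_i\|^2$ then lies in $(1-\kappa',1+\kappa')$. This is impossible if its variance is zero. Otherwise its density at $x>0$ is at most $1/(x\sqrt{2\pi e})\le1/(4x)$, and the probability is at most
\[
\frac{2\kappa'}{4(1-\kappa')}=\frac{\kappa}{2(1-2\kappa)}\le\kappa .
\]
Summation over $i$ completes the proof.
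\end{proof}

A similar argument verifies the noise condition of \cite{BMG} for stably redundant systems. It needs no differentiability.

\begin{prop}\label{prop:floor}
Let Assumption~\ref{A:noise} hold, let $1\le m\le P-1$, and let $D$ be a subset of the domain of $F$ that contains a solution $\ud$. Suppose that
\begin{equation}\label{pair}
|F(u)-F(v)|\le\Gamma\,|F(u)-F(v)|_{S^c}\qquad\text{for all }u,v\in D\text{ and }\#S=m .
\end{equation}
Then, with probability at least $1-2^{-m}$,
\[
\|F(u)-y^\delta\|\ge P^{-1/2}(1+\Gamma)^{-2}\|\xi\|\qquad\text{for all }u\in D .
\]
\end{prop}

\begin{proof}
Take $\epsilon,\zeta,S$ as in the proof of \eqref{hold1}, and put $b=\min_{i\in S}\|\zeta_i\|$ and $t=b/(1+\Gamma)$. Call $\epsilon$ bad if $|F(u)-\yd-\epsilon\zeta|<t$ for some $u\in D$. Suppose that two different bad vectors agree on $S^c$, with corresponding points $u$ and $v$. Then $|F(u)-F(v)|_{S^c}<2t$. At an index where the signs differ, \eqref{pair} gives $2b<2t+2\Gamma t$, which is false. Hence $\epsilon$ is bad with probability at most $2^{-m}$.

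If $\epsilon$ is not bad and $u\in D$, then $r=|F(u)-y^\delta|$ satisfies $b\le(1+\Gamma)r$. Using $|\xi|_{S^c}\le b$, we obtain
\[
|\xi|\le r+|F(u)-F(\ud)|\le r+\Gamma(r+b)\le(1+\Gamma)^2r . \qedhere
\]
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

We first show that Rule~\ref{rule} regularizes nonlinear systems. We then derive an a posteriori estimate for linear systems and use it to determine the best possible failure probability.

\subsection{Regularization property}

Consider the event
\[
\mathcal E=\big\{\,|\xi|_{S^c}\le\psi(\hat\delta)\text{ for some $S$ with }\#S=m\,\big\}.
\]
By \eqref{hold1} and $\psi(t)\ge t$, we have $\PP(\mathcal E)\ge1-2^{-m}$. The rule does not know which set $S$ occurs in $\mathcal E$. Selecting the point closest to $u_0$ makes up for this.

\begin{lemma}\label{lem:E}
Let Assumption~\ref{A:op} hold, and let $S_*$ be the run selected by Rule~\ref{rule}. On $\mathcal E$,
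\begin{align}
\|u_*-\ud\|^2&\le2\langle u_0-\ud,u_*-\ud\rangle,\label{E1}\\
|F(u_*)-\yd|_{S_*^c}&\le2\tau\psi(\hat\delta)+(\tau+1)\sigma .\label{E2}
\end{align}
\end{lemma}

\begin{proof}
Let $S$ be as in $\mathcal E$, and let $j$ be the largest integer in $[0,N]$ with $j=0$ or $t_j\ge\psi(\hat\delta)$. Lemma~\ref{lem:run}(ii) gives $J_S\ge j$. Hence $j_*=j$ and
\[
\|u_*-u_0\|\le\|w_j^S-u_0\|\le\|\ud-u_0\| .
\]
Expanding the squares gives \eqref{E1}. By maximality, $t_j\le\max\{2\psi(\hat\delta),t_N\}$, so \eqref{E2} follows from Lemma~\ref{lem:run}(i).
\end{proof}

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{A:op}--\ref{A:red} hold, and let $u_*$ be given by Rule~\ref{rule}.
\begin{itemize}
\item[(i)] There is a nondecreasing function $\Theta$ with $\Theta(t)\to0$ as $t\to0$, independent of $N$ and of the law of the noise, such that
\[
\PP\Big(\|u_*-\ud\|\le\Theta\big(\max\{|\xi|,2^{-N}L\rho\}\big)\Big)\ge1-2^{-m}.
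\]
\item[(ii)] Suppose that $\psi(t)/t\to\infty$ as $t\to0$. Then, uniformly over all Gaussian noises,
\[
\EE\|u_*-\ud\|^2\to0\qquad\text{as }\ \EE\|\xi\|^2\to0\ \text{ and }\ N\to\infty,
\]
with no relation required between the two limits.
\end{itemize}
\end{theorem}

\begin{proof}
Let $D_t$ be the set of $u\in B$ with $|F(u)-\yd|_{S^c}\le t$ for some $S$ with $\#S=m$. Define
\begin{align*}
\phi(t)&=\sup\{|F(u)-\yd|:\ u\in D_t\},\\
\chi(t)&=\sup\{\|u-\ud\|:\ u\in D_t,\ \|u-\ud\|^2\le2\langle u_0-\ud,u-\ud\rangle\}.
\end{align*}
We claim that both functions tend to zero with $t$. Let $x_n\in D_{s_n}$ with $s_n\to0$. Along a subsequence, the set $S$ is constant and $x_n-\ud\rightharpoonup h$. By \eqref{equiv}, $A_ih=0$ for $i\notin S$. Assumption~\ref{A:red} gives $Ah=0$. Since $A$ is compact, $A(x_n-\ud)\to0$, and so $F(x_n)\to\yd$ by \eqref{equiv}. Moreover, $\langle u_0-\ud,x_n-\ud\rangle\to\langle u_0-\ud,h\rangle=0$. This proves the claim.

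Lemma~\ref{lem:run}(iii) yields
\begin{equation}\label{hatup}
\hat\delta\le\sigma+\phi\big((2\tau+1)\sigma\big).
\end{equation}
By Lemma~\ref{lem:E}, we have $\|u_*-\ud\|\le\Theta(\sigma)$ on $\mathcal E$, where
\[
\Theta(t)=\chi\Big(2\tau\,\psi\big(t+\phi((2\tau+1)t)\big)+(\tau+1)t\Big).
\]
This proves (i).

For (ii), let $0<\kappa\le1/4$. There is $s_\kappa>0$ with $\psi(\kappa s)\ge s$ for $0\le s\le s_\kappa$. So $\mathcal E$ occurs whenever $\hat\delta\ge\kappa|\xi|$ and $|\xi|\le s_\kappa$. Since $\|u_*-\ud\|\le2\rho$, estimate \eqref{hold2} gives
\[
\EE\|u_*-\ud\|^2\le\EE\,\Theta(\sigma)^2+4\rho^2\big(P\kappa+\PP(|\xi|>s_\kappa)\big).
\]
Now $\Theta\le2\rho$, and $\sigma\to0$ in probability, uniformly in the law, by Markov's inequality. The upper limit is therefore at most $4\rho^2P\kappa$, and $\kappa$ is arbitrary.
\end{proof}

If the redundancy is stable, the same method has the order that is optimal for a known noise bound. It does not use the quantities $\Gamma,\mu,w$ below.

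\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{A:op} and~\ref{A:noise} hold, and let $\psi(t)=t/\kappa$ with $0<\kappa\le1$. Suppose that, for some $\Gamma\ge1$,
\begin{equation}\label{stable}
|Ah|\le\Gamma|Ah|_{S^c}\qquad\text{for all }h\in U\text{ and }\#S=m,
\end{equation}
and that $\ud-u_0=(A^*A)^\mu w$ with $0<\mu\le1/2$. Then
\[
\|u_*-\ud\|\le(2\|w\|)^{\frac1{2\mu+1}}\Big(20\sqrt P\,\tau^3\Gamma^2\kappa^{-1}\max\{|\xi|,2^{-N}L\rho\}\Big)^{\frac{2\mu}{2\mu+1}}
\]
with probability at least $1-2^{-m}$. For Gaussian noise and $\kappa\le1/4$, the probability is also at least $1-P\kappa$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hold}, the event $\mathcal E$ has the stated probability. From \eqref{equiv} and \eqref{stable} we get $\phi(t)\le\tau\Gamma t$, so \eqref{hatup} gives $\hat\delta\le4\tau^2\Gamma\sigma$. Put $e=u_*-\ud$. On $\mathcal E$, estimates \eqref{stable}, \eqref{equiv} and \eqref{E2} yield
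\[
\|Ae\|\le2\sqrt P\,\Gamma\big(2\tau\kappa^{-1}\hat\delta+2\tau\sigma\big)\le20\sqrt P\,\tau^3\Gamma^2\kappa^{-1}\sigma .
\]
By \eqref{E1} and the interpolation inequality,
\[
\|e\|^2\le2\|w\|\,\|(A^*A)^\mu e\|\le2\|w\|\,\|Ae\|^{2\mu}\|e\|^{1-2\mu}.
\]
The assertion follows from these two estimates.
\end{proof}

\subsection{An a posteriori estimate for linear systems}

In the rest of this section, $F_i=A_i$ are arbitrary bounded linear operators and $u_0=0$. Assumption~\ref{A:red} is not imposed.

A subspace of $\mathbb R^P$ of codimension $m$ contains at most $2^{P-m}$ sign vectors \cite{Odlyzko}. We need a quantitative version of this fact. Its pigeonhole step is the one behind the Singleton bound \cite{Singleton}.

\begin{lemma}\label{lem:sparse}
Let $q$ be a norm on $\mathbb R^P$ and $1\le m\le P$. Suppose that $q(\epsilon)\le1$ for more than $2^{P-m}$ sign vectors, among them $\mathbf 1=(1,\dots,1)$. Then $\mathbf 1$ is a sum of $2P$ vectors, each having $q$-norm at most $1$ and at most $m$ nonzero entries.
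\end{lemma}

\begin{proof}
Let $e_i$ be the unit vectors and $V_0=\{0\}$. For $l=1,\dots,m$, choose $j_l\notin\{j_1,\dots,j_{l-1}\}$ so that the $q$-distance from $e_{j_l}$ to $V_{l-1}$ is maximal. Call this distance $\alpha_l$, and put $V_l=V_{l-1}+\mathbb Re_{j_l}$. Then $\alpha_1\ge\dots\ge\alpha_m$.

Two of the given sign vectors agree outside $\{j_1,\dots,j_m\}$. Half their difference is a nonzero vector $s\in V_m$ with entries in $\{0,\pm1\}$ and $q(s)\le1$. Let $l$ be maximal with $s_{j_l}\ne0$. Then $s$ or $-s$ lies in $e_{j_l}+V_{l-1}$, whence $\alpha_m\le\alpha_l\le1$.

Therefore, for each of the $P-m+1$ indices $i\notin\{j_1,\dots,j_{m-1}\}$, there is $s^i\in e_i+V_{m-1}$ with $q(s^i)\le1$. The remainder $s^*=\mathbf 1-\sum_is^i$ belongs to $V_{m-1}$. It vanishes if $m=1$, and $q(s^*)\le P-m+2\le P$ if $m\ge2$. Take the vectors $s^i$, $P$ copies of $s^*/P$, and zero vectors as needed.
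\end{proof}

For a convex symmetric set $M\subset U$, we define
\[
M_m(t,\beta)=\big\{h\in M:\ |Ah|\le t+\beta,\ \text{and }\|A_ih\|>t\text{ for at most $m$ indices }i\big\}.
\]

\begin{theorem}\label{thm:apost}
Let $M\subset U$ be convex and symmetric, $\ud\in M$, $y^\delta=A\ud+\xi$, and let Assumption~\ref{A:noise} hold.
\begin{itemize}
\item[(i)] Let $1\le m\le P$. With probability at least $1-2^{-m}$, all $v\in M$ and all $t>|Av-y^\delta|$ satisfy
\[
v-\ud\in18P\,\conv M_m(t,|\xi|).
\]
\item[(ii)] For every $\gamma\in(0,1)$ there is $C=C(P,\gamma)$ with the following property. If the noise is Gaussian, then with probability at least $1-\gamma$ all such $v$ and $t$ satisfy $v-\ud\in C\conv M_1(t,|\xi|)$.
\end{itemize}
\end{theorem}

\begin{proof}
For $z\in Y$ and $t>0$, put
\[
r(z)=\inf_{v\in M}|A(v-\ud)-z|,\qquad Z_t=\{Ag+z':\ g\in2M,\ |z'|\le t\}.
\]
The function $r$ is continuous, the set $Z_t$ is convex and symmetric, and $r(z)<t$ implies $z\in Z_t$.

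(i) Let $r_*(z)$ be the $(2^{P-m}+1)$-th smallest of the $2^P$ numbers $r(\epsilon z)$, counted with multiplicity. Since $r_*(\epsilon z)=r_*(z)$ and $\epsilon\xi$ has the law of $\xi$,
\[
\PP\big(r(\xi)<r_*(\xi)\big)=2^{-P}\,\EE\,\#\{\epsilon:\ r(\epsilon\xi)<r_*(\xi)\}\le2^{-m}.
\]
Assume that $r(\xi)\ge r_*(\xi)$, and let $v\in M$ and $t>|Av-y^\delta|$. Then $t>r(\xi)\ge r_*(\xi)$. The set
\[
K=\{s\in[-1,1]^P:\ s\xi\in Z_t\}
\]
is a bounded convex symmetric neighbourhood of zero. It contains more than $2^{P-m}$ sign vectors, among them $\mathbf 1$. Apply Lemma~\ref{lem:sparse} to its Minkowski functional. We obtain $\mathbf 1=\sum_{l=1}^{2P}s^l$, where each $s^l$ lies in $2K$ and has at most $m$ nonzero entries. Write
\[
s^l\xi=Ag_l+z^l,\qquad g_l\in4M,\quad|z^l|\le2t .
\]
Then $\|A_ig_l\|\le2t$ outside the support of $s^l$, and $|Ag_l|\le2t+2|\xi|$. Thus $g_l\in4M_m(t,|\xi|)$. The remainder $g=v-\ud-\sum_lg_l$ lies in $(8P+2)M$ and satisfies
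\[
|Ag|=\Big|Av-y^\delta+\sum_lz^l\Big|\le(4P+1)t .
\]
Hence $g\in(8P+2)M_m(t,|\xi|)$. The factors add up to $16P+2\le18P$, which proves (i).

(ii) Choose $n\ge3$ with $2P/n\le\gamma$, and let $\xi'$ be an independent copy of $\xi$. For $k\in\mathbb Z/n\mathbb Z$ put $\theta_k=2\pi k/n$. Let $\xi^{i,k}$ be $\xi$ with the $i$-th component replaced by $\xi_i\cos\theta_k+\xi_i'\sin\theta_k$. By rotation invariance, the law of $(\xi^{i,k})_k$ is invariant under cyclic shifts. Among $n$ real numbers, at most two have the property that fewer than two of the others are less than or equal to them. Therefore, with probability at least $1-2P/n$, for each $i$ there are distinct $k,k'\neq0$ with
\[
r(\xi^{i,k})\le r(\xi),\qquad r(\xi^{i,k'})\le r(\xi).
\]
On this event, $\xi^{i,k}-\xi$ and $\xi^{i,k'}-\xi$ belong to $2Z_t$ for every $t>r(\xi)$.

Three distinct points of a circle are not collinear. So $(1,0)$ is a linear combination of $(\cos\theta_k-1,\sin\theta_k)$ and $(\cos\theta_{k'}-1,\sin\theta_{k'})$. There are finitely many pairs $k,k'$, so the absolute values of the two coefficients sum to at most some $c_n\ge1$. It follows that $e_i\xi\in2c_nZ_t$, that is,
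\[
e_i\xi=Ag_i+z^i,\qquad g_i\in4c_nM,\quad|z^i|\le2c_nt .
\]
As in (i), we get $g_i\in4c_nM_1(t,|\xi|)$ and $v-\ud-\sum_ig_i\in(4Pc_n+2)M_1(t,|\xi|)$. This proves (ii) with $C=8Pc_n+2$.
\end{proof}

\begin{rema}\label{rem:mod}
For a seminorm $\|\cdot\|_*$ on $U$, let
\[
\Omega_m(t)=\sup\{\|h\|_*:\ h\in M,\ \|A_ih\|>t\text{ for at most $m$ indices }i\}.
\]
This is the modulus of conditional stability after the worst deletion of $m$ equations. By part (i), with probability at least $1-2^{-m}$,
\begin{equation}\label{apost}
\|v-\ud\|_*\le18P\,\Omega_m(t)\qquad\text{for all }v\in M\text{ and }t>|Av-y^\delta| .
\end{equation}
The noise level does not appear in \eqref{apost}, and $v$ may come from any algorithm and any stopping rule. The modulus $\Omega_m$ is the right one up to the constant factor. Indeed, let $h$ be admissible in its definition, with the exceptional indices contained in a set $S$ of size $m$. Take $\ud=0$, $\xi_i=\epsilon_iA_ih$ for $i\in S$ with independent uniform signs, and $\xi_i=0$ otherwise. With probability at least $2^{1-m}$, one of the points $v=\pm h$ has residual at most $t$, and its error is $\|h\|_*$.
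\end{rema}

By a \emph{noise-level-free method} we mean a sequence $\mathcal R=(R_N)_{N\in\mathbb N}$ of Borel maps $R_N:Y\times[0,1]\to U$. The second argument is a uniform random variable independent of the data, and we suppress it. The maps may depend on the operators, but not on the solution or on the law of the noise. The index $N$ allows for a computing budget, and constant sequences are admitted.

\begin{cor}\label{cor:price}
Let $\Lambda$ be a bounded, injective, positive self-adjoint operator on $U$, and let $1\le m\le P-1$.
\begin{itemize}
\item[(i)] Suppose that $\|\Lambda^ah\|\le\Gamma|Ah|_{S^c}$ for all $h\in U$ and $\#S=m$, with known $a,\Gamma>0$. Then there is a noise-level-free method with the following property for $\theta(s)=s/(s+a)$. For all $s>0$, all $\ud=\Lambda^sw$ with $\|w\|\le1$, all $N$, and all noises satisfying Assumption~\ref{A:noise},
\begin{equation}\label{rates}
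\PP\Big(\|R_N(y^\delta)-\ud\|\le C_s\big(|\xi|+1/N\big)^{\theta(s)}\Big)\ge1-2^{-m}.
\end{equation}
\item[(ii)] Let $\Lambda f_k=k^{-1}f_k$ for an orthonormal basis $(f_k)_{k\ge1}$, and let $A_i=\Lambda^{a_i}$ with $0<a_0\le\dots\le a_{P-1}$. Then (i) applies with $a=a_m$. Suppose that $m\ge2$ and that some method has the property in (i) with exponents $\theta(s)\ge s/(s+a_m)$ for all $s>0$. Then $\theta(s)=s/(s+a_m)$ for all $s>0$.
\end{itemize}
\end{cor}

With a known noise level, the exponent in the setting of (ii) would be $s/(s+a_0)$. Thus exactly the $m$ best equations are lost.

\begin{proof}
(i) Let $t=\inf_{u\in U}|Au-y^\delta|+1/N\le|\xi|+1/N$. Let $v$ be the first member of a fixed dense sequence in $U$ with $|Av-y^\delta|<t$. Use \eqref{apost} with $M=U$ and $\|\cdot\|_*=\|\Lambda^a\cdot\|$. With probability at least $1-2^{-m}$, we get $\|\Lambda^av-\Lambda^a\ud\|\le\bar\delta:=18P\Gamma t$. Now apply the Landweber method with the discrepancy principle to the operator $\Lambda^a$, the data $\Lambda^av$ and the noise bound $\bar\delta$. When the bound is valid, its error is at most a constant times $\bar\delta^{\,s/(s+a)}$ for every $s>0$ \cite[Theorem~6.5]{EHN}.

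(ii) Every set $S^c$ contains an index $i\le m$, so (i) applies with $a=a_m$ and $\Gamma=1$. Fix $s$, and choose $s'$ so large that $\theta(s')>s/(s+a_0)$. Put $h=k^{-s}f_k$ and $S=\{0,\dots,m-1\}$. Let $X_i$ be uniform on $[-4P,4P]$ and let $\epsilon_i$ be uniform signs, all independent. We compare two situations, both with $\xi_i=X_iA_ih$ for $i\notin S$:
\[
\text{(a)}\quad\ud=0,\ \ \xi_i=\epsilon_iA_ih\ \ (i\in S);\qquad\qquad
\text{(b)}\quad\ud=\pm h,\ \ \xi_i=0\ \ (i\in S).
\]
The corresponding error bounds in \eqref{rates} are at most
\[
E_a=C_{s'}\big(4Pk^{-s-a_0}+1/N\big)^{\theta(s')},\qquad E_b=C_s\big(4Pk^{-s-a_m}+1/N\big)^{\theta(s)} .
\]
Suppose that $E_a+E_b<k^{-s}$. Then in (b) we have $\|R_N(y^\delta)\|>E_a$ with probability at least $1-2^{-m}\ge3/4$. The total variation distance between $X_i$ and $X_i\pm1$ is $1/(8P)$. So, given that all signs in $S$ equal $+1$ (respectively $-1$), the law of the data in (a) is within $1/8$ of the law in (b) with $\ud=h$ (respectively $-h$). The method therefore violates \eqref{rates} in (a) with probability at least $2^{1-m}\cdot5/8>2^{-m}$, a contradiction.

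Hence $k^{-s}\le E_a+E_b$. Let $N\to\infty$ and then $k\to\infty$. The first term is $o(k^{-s})$, so $(s+a_m)\theta(s)\le s$.
\end{proof}

\subsection{The exact failure probability}

Let $\mathcal B=\{u\in\NN(A)^\perp:\|u\|\le\rho\}$, and allow methods to depend on $\rho$. Denote by $\mathcal S(\delta)$ the class of noises that satisfy Assumption~\ref{A:noise} and $\EE\|\xi\|^2\le\delta^2$. Denote by $\mathcal G(\delta)$ its subclass of Gaussian noises. The \emph{failure probability} of a method is
\[
p_{\mathcal S}(\mathcal R)=\sup_{\ud\in\mathcal B}\ \sup_{\varepsilon>0}\ \lim_{k\to\infty}\ \sup_{N\ge k}\ \sup_{\xi\in\mathcal S(1/k)}\PP\big(\|R_N(A\ud+\xi)-\ud\|>\varepsilon\big),
\]
and $p_{\mathcal G}(\mathcal R)$ is defined in the same way. The solution is held fixed as the noise tends to zero. Failure probability zero thus means convergence in probability for every $\ud\in\mathcal B$.

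\begin{theorem}\label{thm:exact}
Let $A_i:U\to Y_i$, $i\in I$, be bounded linear operators, let $\rho>0$, and let $d$ be given by \eqref{dist}. Then
\[
\min_{\mathcal R}p_{\mathcal S}(\mathcal R)=2^{1-d},\qquad\qquad
\min_{\mathcal R}p_{\mathcal G}(\mathcal R)=\begin{cases}1,&d=1,\\0,&d\ge2,\end{cases}
\]
where $\mathcal R$ ranges over all noise-level-free methods. One method attains both minima.
\end{theorem}

\begin{proof}
Restricting $A$ to $\NN(A)^\perp$ does not change the spaces $A(U_S)$, and projecting an output onto $\NN(A)^\perp$ does not increase its error. So we may assume that $A$ is injective. If $d=\infty$, the generalized inverse of $A$ is bounded and has failure probability zero. Let $d<\infty$ from now on.

\smallskip
\textbf{Step I: Upper bound.} There is nothing to prove if $d=1$. Let $m=d-1\ge1$ and $\#S=m$. Then $A(U_S)$ is closed, so $A:U_S\to A(U_S)$ has a bounded inverse. Let $\Pi_S$ be the orthogonal projection of $Y$ onto $A(U_S)$, and put $T_S=A^{-1}\Pi_SA$. This is a bounded projection onto $U_S$, and
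\[
\|T_Sh\|\le C_0|Ah|\qquad(h\in U)
\]
with one constant $C_0$ for all such $S$.

Let $Q_n$ be the orthogonal projection onto the first $n$ vectors of an orthonormal basis of $U$, with $Q_0=0$. If $h_k\in\mathcal B$ and $|Ah_k|_{S^c}\to0$, then all weak cluster points of $(h_k)$ lie in $U_S$. Hence $h_k-T_Sh_k\rightharpoonup0$, and $Q_n(h_k-T_Sh_k)\to0$ for each fixed $n$. Consequently, there are positive numbers $\beta_n\downarrow0$ such that
\[
\|Q_n(h-T_Sh)\|\le1/n\qquad\text{whenever }h\in\mathcal B,\ \#S=m,\ |Ah|_{S^c}\le\beta_n .
\]
With $M=\mathcal B$, it follows that
\begin{equation}\label{Qn}
\|Q_nh\|\le1/n+C_0(t+\beta)\qquad\text{for }h\in\conv M_m(t,\beta)\text{ and }t\le\beta_n .
\end{equation}

We define the method as follows. Put $t=\inf_{u\in\mathcal B}|Au-y^\delta|+1/N$. Let $v$ be the first member of a fixed dense sequence in $\mathcal B$ with $|Av-y^\delta|<t$. Let $n$ be the largest integer with $t\le\beta_n$, or $n=0$ if there is none. Set $R_N(y^\delta)=Q_nv$.

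Since $t\le|\xi|+1/N$, we have $t\to0$ and $n\to\infty$ in probability as $\EE\|\xi\|^2\to0$ and $N\to\infty$, uniformly in the law. On the event of Theorem~\ref{thm:apost}(i), and for $n\ge1$, estimate \eqref{Qn} gives
\[
\|R_N(y^\delta)-\ud\|\le\|Q_n\ud-\ud\|+18P\big(1/n+C_0(t+|\xi|)\big).
\]
The right-hand side tends to zero in probability. Therefore $p_{\mathcal S}(\mathcal R)\le2^{-m}=2^{1-d}$. For Gaussian noise we use Theorem~\ref{thm:apost}(ii) and $M_1(t,\beta)\subset M_m(t,\beta)$. The same estimate then holds with probability $1-\gamma$, with $C(P,\gamma)$ in place of $18P$. The method does not depend on $\gamma$, so $p_{\mathcal G}(\mathcal R)=0$.

\smallskip
\textbf{Step II: Lower bound.} Let $\mathcal R$ be any method. We treat two cases together. In the first, $p=p_{\mathcal S}(\mathcal R)$ and $G_1,G_2,\dots$ are independent uniform signs. In the second, $d=1$, $p=p_{\mathcal G}(\mathcal R)$, and the $G_l$ are independent standard normal variables. In both cases we must show that $p\ge2^{1-d}$.

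Choose $S$ with $\#S=d$ such that $A(U_S)$ is not closed. Then $A$ is not bounded below on any closed subspace of finite codimension in $U_S$. So there is an orthonormal sequence $(f_k)$ in $U_S$ with $\|Af_k\|\le1/k$. Fix $n\in\mathbb N$ and $\gamma>0$. Choose $a>0$ and then $\varepsilon>0$ such that
\begin{equation}\label{aeps}
\PP\Big(a^2\sum_{l\le n}G_l^2>\rho^2\Big)\le\gamma,\qquad
\PP\Big(a\min_{l\le n}|G_l|\le2\varepsilon\Big)\le\frac1n .
\end{equation}
For indices $k_1<\dots<k_n$ and a uniform sign vector $\epsilon$ independent of the $G_l$, define
\[
x_j=a\sum_{l\le j}G_lf_{k_l}\quad(0\le j\le n),\qquad\qquad
\xi^{(j)}=\epsilon\,A(x_n-x_j)\quad(0\le j<n).
\]
The noise $\xi^{(j)}$ is supported in $S$ and independent of $x_j$. In the first case it is a finite mixture of noises in $\mathcal S(an/k_{j+1})$, as one sees by conditioning on the $G_l$. In the second case it has a single nonzero component and belongs to $\mathcal G(an/k_{j+1})$.

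We choose the indices successively, with $k_0=0$. Suppose that $k_1,\dots,k_j$ are fixed, where $0\le j<n$. For $x\in\mathcal B$ and $k>k_j$, let
\[
\pi_k(x)=\sup\Big\{\PP\big(\|R_N(Ax+\xi^{(j)})-x\|>\varepsilon\big):\ N\ge k,\ \ k\le k_{j+1}<\dots<k_n\Big\}.
\]
This is a countable supremum of Borel functions of $x$. It decreases in $k$, and its limit is at most $p$ by the definition of $p$. By dominated convergence, we can choose $k_{j+1}>k_j$ with
\[
\EE\big[\pi_{k_{j+1}}(x_j);\ x_j\in\mathcal B\big]\le p+\gamma .
\]
Finally, put $N=k_n$. Together with \eqref{aeps}, this gives
\[
\PP\big(\|R_N(Ax_j+\xi^{(j)})-x_j\|>\varepsilon\big)\le p+2\gamma\qquad(0\le j<n).
\]

With probability $2^{1-d}$, the signs $\epsilon_i$ with $i\in S$ are all equal. The data are then $A(x_j\pm(x_n-x_j))$. For either sign, the pair $(x_j,\,x_j\pm(x_n-x_j))$ has the law of $(x_j,x_n)$. Hence
\begin{equation}\label{low}
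2^{1-d}\,\PP\big(\|R_N(Ax_n)-x_j\|>\varepsilon\big)\le p+2\gamma\qquad(0\le j<n).
\end{equation}
On the other hand, by \eqref{aeps}, the points $x_0,\dots,x_{n-1}$ are more than $2\varepsilon$ apart with probability at least $1-1/n$. In that case $R_N(Ax_n)$ is within $\varepsilon$ of at most one of them. Therefore
\[
\sum_{j=0}^{n-1}\PP\big(\|R_N(Ax_n)-x_j\|\le\varepsilon\big)\le1+n\cdot\frac1n=2 .
\]
Averaging \eqref{low} over $j$ gives $2^{1-d}(1-2/n)\le p+2\gamma$. Letting $n\to\infty$ and $\gamma\to0$ completes the proof.
\end{proof}

\begin{rema}
The bound $2^{-m}$ in Theorem~\ref{thm:conv}(i) cannot be lowered by any method. Indeed, $m+1$ compact injective linear operators on an infinite-dimensional space satisfy its assumptions and have $d=m+1$.
\end{rema}

\begin{rema}
Neither part of Assumption~\ref{A:noise} can be omitted. If the errors may be dependent, take all $\epsilon_i$ equal to one common sign in Step II. The factor $2^{1-d}$ in \eqref{low} becomes $1$. If the errors are independent but only centred, replace the signs by independent bounded centred variables that equal $1$ with probability $1-\gamma$. The factor becomes $(1-\gamma)^d$. In both cases, every method has failure probability one on every ill-posed linear system, although $\rho$ is known.
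\end{rema}

\section{Examples and Discussions}\label{sec:ex}

The hypotheses of our results concern the operators only, and they can be checked analytically.

\subsection{Linear case}

Suppose that $U$ is infinite-dimensional and each $A_i$ is compact and injective. Then $U_S=\{0\}$ for $S\neq I$, so $d=P$. For $P\ge2$, Rule~\ref{rule} with $m=P-1$ needs $P$ runs and attains the optimal failure probability $2^{1-P}$. Eleven equations bring it below $10^{-3}$. For Gaussian errors, two equations already give convergence in mean square.

\subsubsection{Integral equation with an analytic kernel}
Let $(Au)(t)=\int_0^1e^{-(t-s)^2}u(s)\,ds$ on $L^2(0,1)$. Split $(0,1)$ into $P$ intervals, and let $A_iu$ be the restriction of $Au$ to the $i$-th interval. The integral defines an entire function of $t$. If it vanishes on an interval, it vanishes on $\mathbb R$, and the Fourier transform gives $u=0$. Hence $d=P$. Here $A$ is self-adjoint and injective, so its range is dense and \eqref{floor} fails for the Landweber iterates whenever $\xi\ne0$.

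\subsubsection{X-ray tomography}
Let $D$ be the unit disc and $U=L^2(D)$. Split the angular range into $P$ intervals of positive length, and let $A_i$ be the Radon transform restricted to the $i$-th interval. It is compact, and it is injective by the Fourier slice theorem and analyticity \cite{Natterer}. Again $d=P$, although no line is measured twice.

The situation changes if $U=H_0^1(D)$ and $A_i:U\to L^2(-1,1)$ is the projection in a single direction $\vartheta_i$, the directions being pairwise non-parallel. For $g\in C_0^\infty(D)$, put $h=\big(\prod_{i\ne0}\partial_{\vartheta_i^\perp}\big)g$. Then $A_ih=0$ for $i\neq0$, while $A_0h$ is a fixed nonzero multiple of the $(P-1)$-th derivative of $A_0g$. So $A(U_{\{0\}})$ is infinite-dimensional. Since $A$ is compact, this space is not closed. Hence $d=1$, and the veto holds in full.

\subsection{Nonlinear case}

Let $D$ be a smooth bounded domain in $\mathbb R^2$ or $\mathbb R^3$. We seek a potential $u\in L^2(D)$ from $P$ experiments
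\[
-\Delta z_i+uz_i=f_i\ \text{ in }D,\qquad z_i=b_i\ \text{ on }\partial D,\qquad F_i(u)=z_i\in L^2(D),
\]
where $f_i\in L^2(D)$ and $b_i\in H^{3/2}(\partial D)$; see \cite{HNS}. Let $u_0\ge0$. For $u$ near $u_0$, the Dirichlet inverse $G_u=(-\Delta+u)^{-1}$ is uniformly bounded from $L^2$ to $H^2\subset L^\infty$. By duality it is also uniformly bounded from $L^1$ to $L^2$. One has $F_i'(u)h=-G_u(hF_i(u))$, which is compact in $h$, and
\[
F_i(\bar u)-F_i(u)-F_i'(u)(\bar u-u)=-G_u\big[(\bar u-u)(F_i(\bar u)-F_i(u))\big].
\]
Thus \eqref{tcc} holds if $\rho$ is small. The kernel of $A_i$ consists of the functions $h$ with $h\yd_i=0$. Assumption~\ref{A:red} therefore holds if at least $m+1$ of the exact states $\yd_i$ are nonzero at almost every point. In that case Theorem~\ref{thm:conv} applies to $\ud\in B$.

Suppose further that all states are bounded below by a positive constant. Then $\yd_i/\yd_j\in H^2(D)$, and multiplication by this function is bounded on $H^2\cap H_0^1$. Since $\|A_ih\|$ is equivalent to the norm of $h\yd_i$ in the dual of $H^2\cap H_0^1$, the norms $\|A_ih\|$ are mutually equivalent. So \eqref{stable} holds with $m=P-1$, and Theorem~\ref{thm:rate} applies under its source condition.

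\section{Conclusion}\label{sec:concl}

For linear systems with independent symmetric errors and a known bound on the solution, we have shown that the optimal failure probability of noise-level-free regularization is $2^{1-d}$. For redundant nonlinear systems with compact derivative that satisfy the tangential cone condition, IRSGD with adaptive parameters and a hold-out rule achieves the corresponding bound. It needs no condition on the residuals of the iterates.

Some questions remain open. Our lower bound concerns linear systems, and the exact failure probability of a given nonlinear system is not determined here. The rates in Theorem~\ref{thm:rate} require stable redundancy and $\mu\le1/2$. Finally, Rule~\ref{rule} uses $\binom Pm$ runs, each of which may continue well past the level that is eventually selected. It would be useful to obtain the same guarantee from a single run.

\end{document}
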